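Claude

*Autonomous unpublished manuscript*

*Note*

# Metric Projections with Hausdorff Strong Unicity Constant One

Let $X$ be a real Banach space and $K$ a nonempty closed subset of $X$, not assumed to be convex. For $z\in X$, write

$$d(z,K):=\inf_{x\in K}\|z-x\|,\qquad P_K(z):=\{x\in K:\|z-x\|=d(z,K)\}.$$

The space $X$ is *polyhedral* if it is finite-dimensional and its unit ball is a polytope, as is the case for $l_1^n$ and $l_\infty^n$. The dual norm is also written $\|\cdot\|$. For $a\geqslant 0$, let $[\xi]_a:=\max\{-a,\min\{\xi,a\}\}$ be the truncation of the number $\xi$ at level $a$. Vectors and functions are truncated pointwise.

The metric projection $P_K$ is *uniformly Hausdorff strongly unique with constant* $\beta>0$ if all its values are nonempty and

$$\|z-x\|\geqslant d(z,K)+\beta\cdot d(x,P_K(z))\qquad\text{for}\quad x\in K,\ z\in X.\tag{1}$$

Li [10] deduced the following result from Hoffman's error bound [9].

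LI'S THEOREM. *If $X$ is polyhedral and $K=\{x:Bx\leqslant c\}$ is nonempty, then (1) holds with some $\beta>0$ that depends on $X$ and the matrix $B$ but not on $c$.*

By the triangle inequality, $\|z-x\|\leqslant d(z,K)+d(x,P_K(z))$. So $\beta\leqslant 1$ unless $K$ is a single point, and the value $\beta=1$ turns (1) into the identity

$$\|z-x\|=d(z,K)+d(x,P_K(z))\qquad\text{for}\quad x\in K,\ z\in X.\tag{2}$$

We call $K$ *exact* if $P_K$ has nonempty values and (2) holds. For such a set, the excess error of any approximation equals its distance from the set of best approximations.

Which sets are exact? The purpose of this note is to answer this question for polyhedral spaces, for $C(T)$ with $T$ compact Hausdorff, and for $L_1(\mu)$ with $\mu$ $\sigma$-finite. It turns out that at $\beta=1$ the conclusion of Li's Theorem implies its hypothesis on $K$. An exact set is convex in every Banach space. In a polyhedral space it is a polyhedron, and a single matrix $B$ serves for all exact sets. In $l_1^n$ the exact sets are the bisubmodular polyhedra of combinatorial optimization.

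We obtain convexity from a sharp inequality that holds for every $\beta$.

THEOREM 1. *If $P_K$ is uniformly Hausdorff strongly unique with constant $\beta\in(0,1]$, then*

$$d\Big(\frac{x+y}{2},K\Big)\leqslant\frac{1-\beta}{1+\beta}\cdot\frac{\|x-y\|}{2}\qquad\text{for}\quad x,y\in K.\tag{3}$$

*In particular, every exact set is convex. For each $\beta$, the factor $(1-\beta)/(1+\beta)$ is best possible, already in $l_1^2$.*

*Proof.* We first show that

$$d(2z-p,K)=2\,d(z,K)\qquad\text{for}\quad z\in X,\ p\in P_K(z).\tag{4}$$

Let $1<\lambda<1+\beta$, $w:=p+\lambda(z-p)$, and $e:=\|w-p\|-d(w,K)\geqslant 0$. For $q\in P_K(w)$, the identity $\lambda(z-q)=(w-q)+(\lambda-1)(p-q)$ gives

$$\|w-p\|=\lambda\, d(z,K)\leqslant\lambda\|z-q\|\leqslant d(w,K)+(\lambda-1)\|p-q\|.$$

Taking the infimum over $q$ and using (1), we get

$$e\leqslant(\lambda-1)\,d(p,P_K(w))\leqslant\frac{\lambda-1}{\beta}\,e.$$

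Hence $e=0$, that is, $p\in P_K(w)$. Applying this $N$ times with $\lambda=2^{1/N}$, where $N$ is large, proves (4).

To prove (3), translate $K$ so that $y=-x$, and put $r:=d(0,K)$. Fix $0<b<\beta$. Let $x_j:=(-1)^jx\in K$ and $z_0:=0$. Given $z_j$, put

$$e_j:=\|z_j-x_j\|-d(z_j,K)\geqslant 0.$$

By (1), there is $p_j\in P_K(z_j)$ with $\|x_j-p_j\|\leqslant e_j/b$. (If $e_j=0$, take $p_j=x_j$.) Define $z_{j+1}:=2z_j-p_j$.

By (4), $d(z_j,K)=2^jr$. Therefore $\|z_{j+1}-z_j\|=\|z_j-p_j\|=2^jr$, and so $\|z_j\|\leqslant(2^j-1)r$. Since $x_{j+1}=-x_j$, we have $z_{j+1}-x_{j+1}=2z_j+(x_j-p_j)$. It follows that

$$e_{j+1}\leqslant 2(2^j-1)r+\frac{e_j}{b}-2^{j+1}r=\frac{e_j}{b}-2r.$$

Thus $e_j\geqslant b(2r+e_{j+1})$ for all $j$. As every $e_j$ is nonnegative,

$$\|x\|-r=e_0\geqslant 2r(b+b^2+\cdots)=\frac{2rb}{1-b}.$$

This says that $r\leqslant\|x\|(1-b)/(1+b)$, and (3) follows as $b\to\beta$. If $\beta=1$, then the closed set $K$ contains the midpoint of any two of its points, so it is convex.

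For sharpness, let $\varepsilon:=(1-\beta)/(1+\beta)$ and $K:=\{(t,\varepsilon|t|):t\in\mathbb R\}\subset l_1^2$. Given $z$ with first coordinate $s$, put $p:=(s,\varepsilon|s|)$. For $x=(t,\varepsilon|t|)$,

$$\|z-x\|\geqslant\|z-p\|+(1-\varepsilon)|t-s|,\qquad\|x-p\|\leqslant(1+\varepsilon)|t-s|.$$

So $P_K(z)=\{p\}$, and (1) holds with the constant $(1-\varepsilon)/(1+\varepsilon)=\beta$. The two points $(\pm1,\varepsilon)$ give equality in (3). ∎

Now let $X$ be polyhedral. Some of the proper faces of the dual unit ball have a center of symmetry; every vertex and every edge does. Let $B_X$ be the matrix whose rows are these centers. For $l_1^n$ the rows are the nonzero vectors in $\{-1,0,1\}^n$. For $l_\infty^n$ they are the functionals $\pm x_i$ and $(\pm x_i\pm x_j)/2$, $i\ne j$. Faces are always understood to be nonempty.

THEOREM 2. *A nonempty closed subset $K$ of a polyhedral space $X$ is exact if and only if the following two conditions hold.*

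(i) *$K=\{x:B_Xx\leqslant c\}$ for some vector $c$ with entries in $\mathbb R\cup\{+\infty\}$.*

(ii) *For each $x\in K$ and each proper face $F$ of the unit ball, either $x+tv\in K$ for some $v\in F$ and $t>0$, or some functional of norm one equals $1$ on $F$ and attains its maximum over $K$ at $x$.*

*Proof.* Suppose that $K$ is exact. By Theorem 1, the 1-Lipschitz function $d:=d(\cdot,K)$ is convex, so it is differentiable on a dense set [16, Theorem 25.5]. Let $f$ be its derivative at a point $z\notin K$ of this set. Convexity gives

$$f(y)\leqslant f(z)-d(z)\qquad\text{for}\quad y\in K.\tag{5}$$

We claim that $f$ is a row of $B_X$.

Translate so that $0\in P_K(z)$. Then (5) and $\|f\|\leqslant1$ show that $f(z)=d(z)=\|z\|$, that $\|f\|=1$, and that $f\leqslant0$ on $K$. Let $\Phi$ be the face of the dual ball that has $f$ in its relative interior, and let $V$ be the linear span of $\Phi-f$. Given $g\in V$ with $\|g\|=1$, choose $0<\varepsilon<1$ with $f\pm\varepsilon g\in\Phi$. Since $(f\pm\varepsilon g)(z)\leqslant\|z\|=f(z)$, we have $g(z)=0$. For $u\in X$ and $y\in P_K(u)$,

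$$(f+\varepsilon g)(u)=(f+\varepsilon g)(u-y)+f(y)+\varepsilon g(y)\leqslant d(u)+\varepsilon\|y\|.$$

By (2) with $x=0$, the infimum of $\|y\|$ over $P_K(u)$ is $\|u\|-d(u)$. Hence

$$(f+\varepsilon g)(u)\leqslant(1-\varepsilon)\,d(u)+\varepsilon\|u\|\qquad\text{for}\quad u\in X,$$

with equality at $u=z$. Put $u=z+tw$, subtract the equality at $z$, divide by $t$, and let $t\downarrow0$. We obtain

$$(f+\varepsilon g)(w)\leqslant(1-\varepsilon)f(w)+\varepsilon\|w\|\qquad\text{for}\quad w\in X,$$

that is, $\|f+g\|\leqslant1$. The same holds for $-g$, so $f\pm g\in\Phi$. On the other hand, if $f+tg\in\Phi$ and $t\geqslant0$, then $t+1=\|(f+tg)-(f-g)\|\leqslant2$. Consequently

$$\Phi=f+\{g\in V:\|g\|\leqslant1\},$$

which proves the claim.

Let $c_i$ be the supremum over $K$ of the $i$th row of $B_X$. Then $B_Xx\leqslant c$ for $x\in K$. If $x\notin K$, choose a point of differentiability $z$ so close to $x$ that $\|z-x\|<d(z)$. The derivative $f$ at $z$ is a row of $B_X$, and $f(x)>f(z)-d(z)\geqslant\sup_Kf$ by (5). This proves (i).

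For (ii), take $u$ in the relative interior of $F$ and put $z:=x+u$. By (2) and compactness, there is $p\in P_K(z)$ with $\|p-x\|+\|z-p\|=1$. If $p\ne x$, then $u$ is a convex combination of $v:=(p-x)/\|p-x\|$, with positive weight, and a point of the unit ball. So $v\in F$, and the first alternative holds. If $p=x$, separate $K$ from the open ball of radius $1$ about $z$. This gives $f$ with $\|f\|=1$ and $f\leqslant f(z)-1$ on $K$. Evaluating at $x$ shows that $f(u)=1$. Hence $f=1$ on $F$ and $f\leqslant f(x)$ on $K$.

Conversely, assume (i) and (ii). Given $z\in X$ and $x\in K$, let $p$ be a point nearest to $z$ in the nonempty compact set

$$I:=\{y\in K:\|z-y\|+\|y-x\|=\|z-x\|\}.$$

It suffices to show that $p\in P_K(z)$, and we may assume that $\rho:=\|z-p\|>0$. Let $F$ be the face of the unit ball that has $(z-p)/\rho$ in its relative interior, and apply (ii) at $p$.

Under the first alternative, convexity gives $p+tv\in K$ for all small $t>0$. Also $(z-p-tv)/(\rho-t)\in F$ for small $t$, so $\|z-p-tv\|=\rho-t$. Then $p+tv\in I$ by the triangle inequality, contrary to the choice of $p$. So the second alternative holds, and its functional $f$ gives

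$$\|z-y\|\geqslant f(z-y)\geqslant f(z-p)=\rho\qquad\text{for}\quad y\in K.\qquad∎$$

*Remark.* For a polyhedron, (ii) is a finite test, since it depends on $x$ only through the set of active constraints. It does not follow from (i). The line $x_1=x_2=x_3$ in $l_1^3$ satisfies (i), but (2) fails for $z=(1,0,0)$ and $x=(1,1,1)$.

For bounded sets with interior points, Li's hypothesis on $X$ is forced as well.

COROLLARY. *Suppose that an $n$-dimensional normed space $X$ contains a bounded exact set with nonempty interior. Then $X$ is polyhedral, and in suitable linear coordinates its unit ball is the convex hull of a subset of $\{-1,0,1\}^n$. In particular, for each $n$ there are only finitely many such spaces up to isometry.*

*Proof.* The set $K$ in question is a convex body by Theorem 1. So it is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [16, Theorem 18.8]. As $K$ is bounded, there are $n$ such points $x_1,\dots,x_n$ whose outer normals $f_1,\dots,f_n$, of dual norm one, are linearly independent.

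The proof that exactness implies (ii) did not use polyhedrality. Apply (ii) at $x_i$ to $F=\{v\}$, where $v$ is an extreme point of the unit ball. If $f_i(v)>0$, the first alternative fails, so $f_i(v)=1$. Applying this also to $-v$, we find that $f_i(v)\in\{-1,0,1\}$ for all $i$. Take $f_1,\dots,f_n$ as coordinates. ∎

In $C(T)$ and $L_1(\mu)$ the exact sets can be described explicitly, with no restriction on the dimension. We use the following property of real numbers, valid for $a,b\geqslant0$:

$$|\xi-\zeta|\leqslant b\quad\text{and}\quad|\zeta|\leqslant a+b\qquad\text{imply}\qquad|[\xi]_a-\zeta|\leqslant b.\tag{6}$$

Indeed, if $\xi>a$, then $-b\leqslant a-\zeta\leqslant\xi-\zeta\leqslant b$, and the case $\xi<-a$ is symmetric. We also need a criterion that does not presuppose the existence of best approximations.

LEMMA. *A nonempty closed subset $K$ of a Banach space is exact provided that*

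$$\inf_{y\in K}\big(2\|z-y\|+\|y-x\|\big)\leqslant\|z-x\|+d(z,K)\qquad\text{for}\quad x\in K,\ z\in X.\tag{7}$$

*Proof.* Fix $z$, $x$, and $\varepsilon>0$. Starting from $y_0:=x$, use (7) to choose $y_1,y_2,\ldots\in K$ so that the numbers $e_j:=\|z-y_j\|-d(z,K)\geqslant0$ satisfy

$$2e_{j+1}+\|y_{j+1}-y_j\|\leqslant e_j+2^{-j-1}\varepsilon.$$

Summation gives $\sum_{j\geqslant0}(e_{j+1}+\|y_{j+1}-y_j\|)\leqslant e_0+\varepsilon$. So $y_j$ converges to a point $p\in P_K(z)$ with $\|p-x\|\leqslant e_0+\varepsilon$. ∎

THEOREM 3. *Let $T$ be a compact Hausdorff space. A nonempty closed set $K\subset C(T)$ is exact if and only if it is the solution set of a family of inequalities of the form*

$$\sigma\,x(s)+\tau\,x(t)\leqslant c,\tag{8}$$

*where $s,t\in T$ (possibly $s=t$), $\sigma,\tau\in\{-1,1\}$, and $c\in\mathbb R$. In particular, this describes the exact subsets of $l_\infty^n$.*

*Proof.* Let $K$ be defined by such inequalities. Truncation is odd, nondecreasing, and 1-Lipschitz, so $[\xi]_a+[\eta]_a\leqslant\max\{\xi+\eta,0\}$. Take $\xi=\sigma(y-x)(s)$ and $\eta=\tau(y-x)(t)$. It follows that if $x$ and $y$ satisfy (8), then so does $x+[y-x]_a$.

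Given $z$, $x\in K$, and $\varepsilon>0$, choose $y\in K$ with

$$b:=\|z-y\|\leqslant\min\{\|z-x\|,\ d(z,K)+\varepsilon\}.$$

Put $a:=\|z-x\|-b$ and $y':=x+[y-x]_a\in K$. Then $\|y'-x\|\leqslant a$, and $\|z-y'\|\leqslant b$ by (6). Hence $2\|z-y'\|+\|y'-x\|\leqslant\|z-x\|+d(z,K)+\varepsilon$, and $K$ is exact by the Lemma.

Conversely, let $K$ be exact, and hence convex. Given $z\notin K$, we must find an inequality (8) that holds on $K$ and fails at $z$. Translate so that $0\in P_K(z)$. Put $\theta:=z/\|z\|$ and $T_0:=\{t:|\theta(t)|=1\}$. The set $Q:=\{\lambda y:\lambda\geqslant0,\ y\in K\}$ is a convex cone.

Call a closed set $S\subset T_0$ *blocking* if for every $y\in Q$ there is $t\in S$ with $\theta(t)y(t)\leqslant0$. The set $T_0$ is blocking, because $y\in K$ and $\theta y>0$ on $T_0$ would give $\|z-\lambda y\|<\|z\|$ for small $\lambda>0$. By compactness, the intersection of a chain of blocking sets is blocking. So there is a minimal blocking set $S$, and it is nonempty.

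We claim that for every nonempty closed $S'\subsetneq S$ and every $\varepsilon\in(0,1)$ there is $u\in Q$ with

$$\theta u\geqslant1\ \text{ on }S',\qquad\|u\|\leqslant1+\varepsilon.\tag{9}$$

By minimality, there are $y\in K$ and $a>0$ with $\theta y\geqslant a$ on $S'$. Put $\rho:=\|y\|$ and $w:=[y+\rho\theta]_{\rho+a}$. Then $\|w-y\|\leqslant\rho$, and $\theta w=\|w\|=\rho+a$ on $S'$. Thus $e:=\|w\|-d(w,K)\geqslant a>0$. By (2) with $x=0$, there is $p\in P_K(w)$ with $\|p\|\leqslant(1+\varepsilon)e$. On $S'$ we have $\theta p\geqslant\theta w-d(w,K)=e$. So $u:=p/e$ satisfies (9).

Suppose that $S$ contains three distinct points, and let $U_1,U_2,U_3$ be disjoint open neighborhoods of them. Choose $u_i$ as in (9) for $S'=S\setminus U_i$. Every point of $S$ lies in at least two of these three sets. Hence $\theta\cdot(u_1+u_2+u_3)\geqslant2-(1+\varepsilon)>0$ on $S$, which is impossible. Therefore $S=\{s,t\}$, possibly with $s=t$.

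Finally, we show that

$$\theta(s)y(s)+\theta(t)y(t)\leqslant0\qquad\text{for}\quad y\in K.\tag{10}$$

For $s=t$ this holds because $S$ is blocking. Let $s\ne t$, and suppose that $\xi:=\theta(s)y(s)$ and $\eta:=\theta(t)y(t)$ have a positive sum. One of them is nonpositive, say $\eta$. Choose $\varepsilon\in(0,1)$ and $\lambda$ with $-\eta<\lambda<\xi/(1+\varepsilon)$, and take $u$ as in (9) for $S'=\{t\}$. Then $y+\lambda u\in Q$ and $\theta\cdot(y+\lambda u)>0$ on $S$, a contradiction. So (10) holds, whereas its left side equals $2\|z\|>0$ at $y=z$. ∎

For $K\subset L_1(\mu)$ and $f\in L_\infty(\mu)$, write $\langle f,x\rangle:=\int fx\,d\mu$, and let $h(f):=\sup_{x\in K}\langle f,x\rangle\in\mathbb R\cup\{+\infty\}$ be the support function of $K$. For $\sigma,\tau\in\{-1,0,1\}^n$, put

$$\sigma\sqcup\tau:=[\sigma+\tau]_1,\qquad\sigma\sqcap\tau:=\sigma+\tau-[\sigma+\tau]_1.$$

A function $c:\{-1,0,1\}^n\to\mathbb R\cup\{+\infty\}$ with $c(0)=0$ is *bisubmodular* if $c(\sigma\sqcup\tau)+c(\sigma\sqcap\tau)\leqslant c(\sigma)+c(\tau)$ for all $\sigma,\tau$. The set $\{x\in\mathbb R^n:\sigma^Tx\leqslant c(\sigma)\text{ for all }\sigma\}$ is then a *bisubmodular polyhedron*.

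THEOREM 4. *Let $\mu$ be $\sigma$-finite. A nonempty closed set $K\subset L_1(\mu)$ is exact if and only if it is convex and*

$$h(f)=h([f]_a)+h(f-[f]_a)\qquad\text{for}\quad f\in L_\infty(\mu),\ a>0.\tag{11}$$

*A nonempty closed subset of $l_1^n$ is exact if and only if it is a bisubmodular polyhedron.*

*Proof.* The left side of (11) never exceeds the right side, and (11) is unaffected by translations of $K$.

Let $K$ be exact, and hence convex. Put $g:=[f]_a$ and $k:=f-g$. We must show that $\langle g,y\rangle+\langle k,x\rangle\leqslant h(f)$ for $x,y\in K$, and we may assume that $x=0$. Let $u$ equal $y$ where $ky\geqslant0$, and $0$ elsewhere. Where $ky<0$ we have $gy=-a|y|$. Therefore

$$\langle g,y\rangle=\langle g,u\rangle-a\|u-y\|\leqslant\langle g,u\rangle-a\,d(u,K).$$

By (2), for each $\varepsilon>0$ there is $p\in P_K(u)$ with $\|p\|+\|u-p\|\leqslant\|u\|+2\varepsilon$. Let $p'$ be, at each point, the number between $0$ and $u$ that is nearest to $p$. Then $|p|+|u-p|-|u|=2|p-p'|$, so $\|p-p'\|\leqslant\varepsilon$. Also $kp'\geqslant0$, because $ku\geqslant0$. Hence

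$$h(f)\geqslant\langle g,p\rangle+\langle k,p\rangle\geqslant\langle g,u\rangle-a\,d(u,K)-\varepsilon\|k\|_\infty\geqslant\langle g,y\rangle-\varepsilon\|k\|_\infty.$$

Letting $\varepsilon\to0$ proves (11).

Conversely, let $K$ be convex and satisfy (11). We verify (7), again with $x=0$. Now $h\geqslant0$, so (11) gives $h([f]_1)\leqslant h(f)$ for all $f$. The infimum $m$ in (7) is the distance from the origin to the convex set $\{(z-y,y):y\in K\}$ in $L_1\times L_1$, normed by $2\|u\|+\|v\|$. By the Hahn–Banach theorem, there are $\varphi,\psi\in L_\infty$ with $\|\varphi\|_\infty\leqslant2$, $\|\psi\|_\infty\leqslant1$, and

$$\langle\varphi,z-y\rangle+\langle\psi,y\rangle\geqslant m\qquad\text{for}\quad y\in K.$$

Thus $m\leqslant\langle\varphi,z\rangle-h(\varphi-\psi)$. Put $g:=[\varphi-\psi]_1$. Then $\|g\|_\infty\leqslant1$, and $\|\varphi-g\|_\infty\leqslant1$ by (6). Consequently

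$$m\leqslant\langle\varphi-g,z\rangle+\big(\langle g,z\rangle-h(g)\big)\leqslant\|z\|+d(z,K).$$

By the Lemma, $K$ is exact.

It remains to identify the closed convex sets in $\mathbb R^n$ that satisfy (11). Let $K$ be one. Truncating repeatedly at the smallest nonzero modulus of a coordinate, we write any $f$ as $\sum\lambda_j\sigma_j$ with $\lambda_j>0$, $\sigma_j\in\{-1,0,1\}^n$, and $h(f)=\sum\lambda_jh(\sigma_j)$. So $K$ is defined by the inequalities $\sigma^Tx\leqslant h(\sigma)$. Moreover, by (11),

$$h(\sigma\sqcup\tau)+h(\sigma\sqcap\tau)=h(\sigma+\tau)\leqslant h(\sigma)+h(\tau).$$

Hence $K$ is a bisubmodular polyhedron.

Now let $K\neq\emptyset$ be defined by a bisubmodular function $c$. In proving (11) we may assume that $h(f)<\infty$. By linear programming duality, there are weights $\lambda_\sigma\geqslant0$, indexed by the $\sigma$ with $c(\sigma)<\infty$, such that

$$\sum\lambda_\sigma\sigma=f,\qquad\sum\lambda_\sigma c(\sigma)=h(f).$$

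Fix one attained value of $\sum\lambda_\sigma$. Among the systems of weights with this total, choose one that minimizes $\sum\lambda_\sigma\|\sigma\|_1^{1/2}$.

Suppose that $\sigma\neq\tau$ both have positive weight. Move equal small weights from $\sigma$ and $\tau$ to $\sigma\sqcup\tau$ and $\sigma\sqcap\tau$. This preserves $\sum\lambda_\sigma$ and $\sum\lambda_\sigma\sigma$. It also preserves $\sum\lambda_\sigma c(\sigma)$, which cannot increase by bisubmodularity and cannot fall below $h(f)$. Let $i$ and $l$ count the coordinates where $\sigma$ and $\tau$ are both nonzero and are, respectively, equal and opposite. Let $j$ and $k$ count those where only $\sigma$, respectively only $\tau$, is nonzero. Minimality gives

$$\sqrt{i+j+l}+\sqrt{i+k+l}\leqslant\sqrt{i+j+k}+\sqrt{i},$$

which forces $l=0$ and $jk=0$.

So the vectors of positive weight can be listed as $\sigma_1,\dots,\sigma_N$, where each is obtained from its predecessor by replacing some entries with zero. Let $\lambda_1,\dots,\lambda_N$ be their weights, and define $\lambda_j'\in[0,\lambda_j]$ by

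$$\lambda_1'+\dots+\lambda_j'=\min\{a,\ \lambda_1+\dots+\lambda_j\}.$$

Then $[f]_a=\sum\lambda_j'\sigma_j$, and therefore

$$h([f]_a)+h(f-[f]_a)\leqslant\sum\lambda_j'c(\sigma_j)+\sum(\lambda_j-\lambda_j')c(\sigma_j)=h(f).\qquad∎$$

*Remarks.* By Theorem 3, a nonempty intersection of exact subsets of $C(T)$ is exact. By Theorem 4, the closure of the sum of two exact subsets of $L_1(\mu)$ is exact. The metric projection onto any exact set has Lipschitz constant at most $2$ in the Hausdorff metric, by the argument of Cheney that is reproduced in [10].

The identity (2) has appeared in several settings under different names. In Banach space theory it has been studied mainly for linear subspaces, where the question of convexity does not arise. There it is equivalent to the $1\frac12$-ball property of Yost [18], by a theorem of Godini [8]. See Park [13] for the connection with (1). Yost showed that this property implies the existence of best approximations, and our Lemma uses the same kind of successive approximation. He also showed that the closed subalgebras of $C(T)$ have the property. Theorem 3 gives the complete list: a closed subspace of the real space $C(T)$ has the $1\frac12$-ball property if and only if it is defined by equations $x(s)=\pm x(t)$.

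In metric geometry, the exact sets with single-valued $P_K$ are the gated sets of Dress and Scharlau [5]. Miesch and Pavón [11, 12] studied weakly externally hyperconvex sets, which satisfy a stronger condition involving arbitrarily many balls. They described the weakly externally hyperconvex polyhedra of $l_\infty^n$, and this is the closest precedent for Theorem 3. They also gave conditions under which such subsets of a hyperconvex space are convex. Theorem 1 needs no assumption on the ambient Banach space, and we know of no earlier version of the inequality (3).

In combinatorial optimization the precedent is due to Edmonds [7]. He defined a polymatroid as a nonempty compact down-closed subset of $\mathbb R^n_+$ in which, for every $z\geqslant0$, all maximal elements below $z$ have the same coordinate sum. He proved that such a set is a polytope given by a submodular function. For compact down-closed sets, his axiom amounts to (2) in $l_1^n$ for $x\leqslant z$. Theorem 4 shows what (2) characterizes when monotonicity, boundedness, and finite dimension are all dropped. Bisubmodular polyhedra arose from the greedy algorithm [6, 4]; see also [1, 2]. The equivalence of (11) with bisubmodularity for convex sets in $\mathbb R^n$ is a form of the known greedy theorem (cf. [14]), and the standard uncrossing argument is included only for completeness.

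Three other ideas in the proofs have classical sources. Equation (4) is the property of being a strict sun, whose relation to strong uniqueness is familiar in nonlinear approximation [3]. The iteration of reflections in Theorem 1 was suggested by proofs of the Mazur–Ulam theorem such as [17]. The use of a minimal closed set in Theorem 3 follows Ransford's proof of the Bishop–Stone–Weierstrass theorem [15].
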